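\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tW}{\tilde W}
\newcommand{\cS}{\mathscr{S}}

\begin{document}

\title{An Elementary Proof of the High-Probability Bound for Oracle-based Stochastic Constraint Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof for Stochastic Constraint Solving}
\institute{}
\maketitle

\begin{abstract}
Li, Wu, Xia, Yang and Zhan maximize the satisfaction probability of a stochastic constraint by running $M$ trials of $K$ stochastic gradient steps and certifying the results with interval arithmetic. Their main theorem bounds the probability that the certified value is nearly optimal. We give a short proof of this bound for the same algorithm, the same problems and every accuracy. It rests on two observations: one step jumps close to the optimum with probability bounded below, and accepted steps can lose little. Markov's inequality is the only tail estimate needed. Our statement puts explicit conditions on the hyper-parameters, including a sample size of order $K^2$, where the original leaves them unspecified. Some such conditions are unavoidable: on a smooth one-dimensional instance with fixed, sufficiently accurate oracles, the success probability tends to zero as $K\to\infty$.
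\end{abstract}

\section{Introduction}

A stochastic constraint $\varphi(x,y)$ relates parameters $x$, which a designer chooses, to random variables $y$, which the environment supplies. Solving it means choosing $x$ so that $\varphi$ holds with the largest possible probability $V^*$. For verification one also wants a lower bound on $V^*$ that is certain to be correct and likely to be tight.

Li et al.~\cite{li} compute such a bound $l$ from $M$ independent runs of the ALOE method~\cite{jin}, each of $K$ steps. Their main result \cite[Thm.~6]{li} asserts that, for every $\epsilon>0$,
\begin{equation}\label{eq:target}
\Prob\big(|V^*-l|<\epsilon_0+\epsilon d\big)\ \ge\ \big(1-e^{-qM}\big)\big(1-C_1\rho_1^K-C_2\rho_2^K\big).
\end{equation}
Here $\epsilon_0$ is the precision of the certification, $d$ is the diameter of the parameter domain, and $q$ is the probability of starting in a neighborhood $U$ of an optimum. The constants $C_i>0$ and $\rho_i\in(0,1)$ are independent of $M$ and $K$.

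In this paper, we derive \eqref{eq:target} directly from the update rule, with $C_1=C_2=1$, for every $U$ and every initial distribution. We never compare the estimated gradient with the true one. This removes the regularity theory for the objective, the verification of the oracle conditions, the concentration inequality for dependent errors, and the complexity analysis imported from~\cite{jin}.

The statement needs one correction. Theorem~6 of \cite{li} names no condition on the hyper-parameters, although its proof asks that they be chosen appropriately \cite[App.~C.2]{li}. \emph{Without conditions the statement is false}, and fixing very accurate oracles in advance does not repair it (Theorem~\ref{thm:counter}). We therefore prove \eqref{eq:target} under explicit conditions, which can be met for every problem and every $\epsilon$ (Theorem~\ref{thm:main}). Only the sample size depends on $K$. This dependence disappears if each run keeps its best iterate, and all the other conditions disappear if $U$ may shrink with $\epsilon$ (Corollary~\ref{cor:variants}).

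\paragraph{Related Work.}
The only earlier argument for \eqref{eq:target} known to us is that of~\cite{li}. It builds on Jin, Scheinberg and Xie~\cite{jin}, who bound the first time at which the gradient is small by counting large and small, true and false, and successful and unsuccessful iterations. From their work we keep one observation, that an accepted step raises the objective by at most the slack in the test plus two estimation errors \cite[Prop.~1]{jin}. We reprove it in Lemma~\ref{lem:loss}.

Our strategy comes from \emph{global random search}, where convergence follows from a lower bound on the chance of hitting a near-optimal set. This principle is classical; see Solis and Wets~\cite{solis}, Devroye~\cite{devroye} for noisy evaluations, and Wardi~\cite{wardi} for sufficient-descent tests. Maryak and Chin~\cite{maryak} showed, for a different method, that the randomness of a finite-difference gradient can itself provide global exploration. What we add is a hitting estimate for the ALOE step (Lemma~\ref{lem:jump}).

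\emph{Premature convergence} under success-based step-size rules has been studied by Glasmachers~\cite{glas} for an evolution strategy and by Huang and Zhang~\cite{huang} for probabilistic direct search. Our counterexample exhibits this phenomenon for ALOE at the boundary of the domain.

\paragraph{Paper Organization.}
Section~\ref{sec:prelim} states the problem. Sections~\ref{sec:interval} and~\ref{sec:aloe} describe the two components of the algorithm. Section~\ref{sec:analysis} presents the bound, Section~\ref{sec:counter} presents the counterexample, and Section~\ref{sec:concl} concludes. The proof of the bound is in Appendix~\ref{app:main}. It does not use Appendix~\ref{app:counter}, which treats the counterexample.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\Ball(x,r)$ for the closed ball of radius $r$ about $x$, and $(a)_+:=\max\{a,0\}$.

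\paragraph{Problem Formulation.}
Following \cite{li}, let
\[
\varphi(x,y):=\bigwedge_i\bigvee_j\big(P_{i,j}(x,y)\ge0\big)
\]
be a finite formula with parameters $x\in D\subset\R^n$ and a random vector $y\in\R^m$. For every $x\in D$, each polynomial $P_{i,j}(x,\cdot)$ is nonconstant. For $x\in\R^n$, put
\[
V(x):=\Prob\big(\varphi(x,y)\big),\qquad W(x):=1-V(x).
\]
The task is to approximate $V^*:=\max_D V$ from below.

\medskip\noindent\textbf{Assumption 1.} \emph{The domain $D$ is compact, with diameter $d$.}

\medskip\noindent\textbf{Assumption 2.} \emph{The law of $y$ has a density, and the probability of each axis-aligned box is computable.}

\section{Certifying Lower Bounds via Interval Arithmetic}\label{sec:interval}

Given $x\in D$ and $\epsilon_0>0$, the certification routine returns a number $B(x;\epsilon_0)$ with
\begin{equation}\label{eq:cert}
V(x)-\epsilon_0\le B(x;\epsilon_0)\le V(x).
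\end{equation}
We use only this specification. For completeness, here is why it can be met.

At stage $k$, divide $[-k,k]^m$ into cubes of side $2^{-k}$. Call a cube \emph{decided} if the interval enclosure of every $P_{i,j}(x,\cdot)$ on it excludes zero. Stop when the decided cubes have probability greater than $1-\epsilon_0$, and return the probability of those on which $\varphi$ holds. This number satisfies \eqref{eq:cert}. Almost every $y$ is a zero of none of the polynomials, and so lies in a decided cube at all large stages. Hence the decided probability tends to one and the routine stops.

\section{Finding Candidates by Oracle-based Gradient Descent}\label{sec:aloe}

This section recalls Algorithms~1 and~2 of \cite{li}, with the standard normal directions suggested there.

\paragraph{Stochastic Oracles.}
For a set $\cS$ of $N$ independent samples of $y$, let $\tW(x,\cS)$ be the fraction that violate $\varphi(x,\cdot)$. It has mean $W(x)$ and variance at most $1/(4N)$, so
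\begin{equation}\label{eq:err}
\E\,|\tW(x,\cS)-W(x)|\le\varepsilon_W:=\frac1{2\sqrt N}\qquad(x\in\R^n).
\end{equation}
With a radius $\sigma>0$ and independent standard normal vectors $u_1,\dots,u_J\in\R^n$, the gradient estimate at $x$ is
\begin{equation}\label{eq:grad}
g:=\frac1J\sum_{j=1}^J\frac{\tW(x+\sigma u_j,\cS')-\tW(x,\cS)}{\sigma}\,u_j .
\end{equation}

\paragraph{The ALOE Algorithm.}
Fix $0<\alpha_0<\alpha_{\max}$ and $\theta,\gamma\in(0,1)$. Step $k$ draws its directions and its four sample sets afresh and independently, and proceeds as follows.
\begin{enumerate}
\item Compute $g_k$ at $x_k$ by \eqref{eq:grad}, and propose $x_k^+:=x_k-\alpha_kg_k$.
\item Accept if $x_k^+\in D$ and
\begin{equation}\label{eq:armijo}
\tW(x_k^+,\cS_k^+)\le\tW(x_k,\cS_k)-\alpha_k\theta\|g_k\|^2+2\varepsilon_W .
\end{equation}
\item On acceptance, set $x_{k+1}:=x_k^+$ and $\alpha_{k+1}:=\min\{\alpha_{\max},\alpha_k/\gamma\}$. Otherwise set $x_{k+1}:=x_k$ and $\alpha_{k+1}:=\gamma\alpha_k$.
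\end{enumerate}

\paragraph{The Lower-Bounding Algorithm.}
A \emph{trial} draws $x_0\in D$ from a fixed distribution, makes $K$ steps, and computes $B(x_K;\epsilon_0)$. The output $l$ is the largest value found in $M$ independent trials. By \eqref{eq:cert}, we always have $l\le V^*$.

\section{Convergence and Complexity Analysis}\label{sec:analysis}

We adopt the remaining hypothesis of \cite{li}.

\medskip\noindent\textbf{Assumption 3.} \emph{The minimum of $W$ over $D$ is attained at a point $x^*$, and $\nabla W$ is Lipschitz continuous on an open neighborhood $U\subset D$ of $x^*$.}

\medskip\noindent
We need only that $x^*$ is interior to $D$ and that $W$ is continuous at $x^*$. Fix $\epsilon>0$ and put
\[
\eta:=\epsilon d,\qquad \Delta(x):=W(x)-W(x^*),\qquad q:=\Prob(x_0\in U).
\]
Call a trial \emph{successful} if $\Delta(x_K)<\eta$. By \eqref{eq:cert}, one successful trial ensures $|V^*-l|<\epsilon_0+\epsilon d$.

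\paragraph{Choice of Hyper-Parameters.}
Let $\alpha_0<\alpha_{\max}$ be arbitrary, and take
\begin{equation}\label{eq:H1}
\sigma^2\le\frac{\alpha_0\eta}{4},\qquad \theta\le\frac{\alpha_0\eta}{16d^2}.
\end{equation}
Choose $r>0$ such that $\Ball(x^*,r)\subset D$ and $\Delta\le\eta/4$ on this ball. Then take
\begin{equation}\label{eq:H2}
J\ge\frac1t,\quad N\ge\Big(\frac{J+3}{t}\Big)^2,\quad\text{where}\quad t:=\min\Big\{\frac{\eta}{16},\ \frac{\sigma^2r}{5\alpha_{\max}d}\Big\}.
\end{equation}

\paragraph{Success Probability of One Trial.}
The first lemma brings the iterates to a good point. The idea is that a suitable fraction of the probes $x+\sigma u_j$ may fall near $x^*$ and all the others near $x$. The proposal then lands near $x^*$.

\begin{lemma}[One-Step Jump]\label{lem:jump}
Assume \eqref{eq:H1} and \eqref{eq:H2}. There is $\rho\in(0,1)$, independent of $N$, $\gamma$, $K$ and $M$, with the following property. Whenever $\Delta(x_k)\ge\eta/2$ and $\alpha_k\ge\alpha_0/2$, the probability that $\Delta(x_{k+1})<\eta/2$, given the past, is at least $1-\rho$.
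\end{lemma}

The second lemma keeps the objective low afterwards. It follows by summing the acceptance test over the steps.

\begin{lemma}[Accumulated Loss]\label{lem:loss}
For any hyper-parameters and any initial point,
\[
\Prob\Big(\Delta(x_K)\ge\min_{k\le K}\Delta(x_k)+\frac\eta2\Big)\le\frac{4K}{\eta\sqrt N}.
\]
\end{lemma}

\begin{theorem}[Single-Trial Bound]\label{thm:single}
Under Assumptions 1--3, \eqref{eq:H1} and \eqref{eq:H2}, let $T$ be a positive integer with $\gamma^T\ge1/2$. For every initial point in $D$,
\[
\Prob\big(\Delta(x_K)\ge\eta\big)\le\rho^{\min\{K,T\}}+\frac{4K}{\eta\sqrt N}.
\]
\end{theorem}

\paragraph{Cumulative Success of Multiple Trials.}
Since $q\le1$, it is enough to bring the failure probability of a long trial below $1/e$. Fix an integer $T$ with $\rho^T\le1/6$, and require
\begin{equation}\label{eq:H3}
\gamma\ge2^{-1/T},\qquad N\ge(24K/\eta)^2 .
\end{equation}
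The last inequality is the only condition that involves $K$, and none involves $M$.

\begin{theorem}[High-Probability Complexity Bound]\label{thm:main}
Under Assumptions 1--3, let $\epsilon>0$ and $M,K\ge1$, and let the hyper-parameters satisfy \eqref{eq:H1}--\eqref{eq:H3}. For every initial distribution on $D$,
\[
\Prob\big(|V^*-l|<\epsilon_0+\epsilon d\big)\ \ge\ \big(1-e^{-qM}\big)\big(1-2\rho^K\big).
\]
Thus \eqref{eq:target} holds with $C_1=C_2=1$ and $\rho_1=\rho_2=\rho$, which depend on neither $M$ nor $K$.
\end{theorem}

The same lemmas cover two other readings of \eqref{eq:target}. The first corresponds to the hitting time that is analyzed in \cite[App.~C.2]{li}. The second lets $q$ be chosen after $\epsilon$.

\begin{corollary}\label{cor:variants}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item If each trial certifies all its iterates and keeps the best value, then Theorem~\ref{thm:main} holds without the condition $N\ge(24K/\eta)^2$.
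\item Let $x_0$ be uniform on $D$. One can shrink $U$, in a way that depends only on the problem and on $\epsilon$, so that the original algorithm satisfies
\[
\Prob\big(|V^*-l|<\epsilon_0+\epsilon d\big)\ge1-e^{-qM}
\]
with $q>0$, for all $\sigma,J,\theta,\gamma,\alpha_0,\alpha_{\max}$ and all $N\ge(8K/\eta)^2$.
\end{enumerate}
\end{corollary}

All the proofs are in Appendix~\ref{app:main}. The constant $\rho$ is explicit but extremely close to $1$, and so is the required $\gamma$. We do not propose these values for practical use.

\section{Necessity of Conditions on the Hyper-Parameters}\label{sec:counter}

The proof in \cite[App.~C.2]{li} passes from the first visit to a near-stationary set to the position of the last iterate. An iterate can leave that set, however, and it may never return. Consider the instance
\begin{equation}\label{eq:instance}
D=[-\tfrac32,2],\qquad y\sim\mathcal N(0,1),\qquad \varphi(x,y):=(y-x^3+3x\ge0).
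\end{equation}
It satisfies Assumptions 1--3 with $x^*=1$ and any open $U$ with $1\in U\subset D$.

\begin{theorem}[Trapping at the Boundary]\label{thm:counter}
There is an absolute constant $c_0>0$ with the following property. On the instance \eqref{eq:instance}, let $\epsilon_0+\epsilon d\le0.4$, and take any hyper-parameters with
\begin{equation}\label{eq:accurate}
\sigma+\frac1{\sigma\sqrt N}\le c_0\gamma^3 .
\end{equation}
\begin{enumerate}
\item For every $M$ and every initial distribution, $\Prob(|V^*-l|<\epsilon_0+\epsilon d)\to0$ as $K\to\infty$.
\item If $\alpha_0\le1-\gamma$, $\Prob(x_0\le-\frac{23}{16})\ge\frac34$ and $M=1$, then this probability is at most $5/8$ for every $K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. Near the left endpoint, descent steps tend to leave $D$, and their rejection drives the step size to zero.

Up to constant factors, the left side of \eqref{eq:accurate} is the gradient accuracy $\varepsilon_g$ of \cite[Thm.~4]{li}. So \eqref{eq:accurate} says only that the oracles are accurate. The right side of \eqref{eq:target} tends to $1-e^{-qM}$ as $K\to\infty$. Part~1 therefore refutes \eqref{eq:target} for fixed accurate oracles, whatever $q>0$, $C_i$ and $\rho_i$ are.

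Part~2 shows that, when $U$ is prescribed, letting $N$ grow with $K$ is not enough either. Take $U$ to be the interior of $D$ and let $x_0$ have a density. Then $q=1$, whereas $5/8<1-1/e$. Thus the step-size parameters must also be restricted.

\section{Conclusion}\label{sec:concl}

For suitable hyper-parameters, the bound of Li et al.\ follows from a one-step hitting estimate and a first-moment estimate. For unrestricted hyper-parameters it is false. Our conditions are sufficient, and we do not claim that they are sharp. In particular, it remains to determine how slowly the sample size may grow with $K$.

\appendix

\section{Proofs in Section~\ref{sec:analysis}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:jump}}

Condition on the past and drop the index $k$. Choose $0<s\le\min\{r,td\}$ such that $0\le\Delta\le t$ on $\Ball(x^*,s)$. Write $z_j:=x+\sigma u_j$ and $a_j:=\tW(x,\cS)-\tW(z_j,\cS')\in[-1,1]$. By \eqref{eq:grad},
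\begin{equation}\label{eq:proposal}
x^+-x=\frac{\alpha}{J\sigma^2}\sum_{j=1}^Ja_j(z_j-x).
\end{equation}
Put $\lambda:=\alpha\Delta(x)/\sigma^2$ and $h:=\lfloor J/\lambda\rfloor$. By \eqref{eq:H1}, we have $1\le\lambda\le\alpha_{\max}/\sigma^2$, so $0\le h\le J$.

\smallskip\noindent\textbf{Step 1: A favorable event.}
Consider the event that
\begin{itemize}
\item[(i)] $z_j\in\Ball(x^*,s)$ for $j\le h$, and $z_j\in\Ball(x,s)$ for $j>h$;
\item[(ii)] each of the $J+3$ values of $\tW$ computed in this step has error at most $t$.
\end{itemize}
Both balls lie within distance $d+s$ of $x$. Hence (i) has probability at least $p^J$, where
\[
p:=\operatorname{vol}\big(\Ball(0,s)\big)\,(2\pi\sigma^2)^{-n/2}e^{-(d+s)^2/(2\sigma^2)}>0 .
\]
Given the directions, each error has mean at most $\varepsilon_W$ by \eqref{eq:err}, because each sample set is independent of the points at which it is used. By Markov's inequality and \eqref{eq:H2}, (ii) fails with conditional probability at most $(J+3)\varepsilon_W/t\le1/2$. So the event has probability at least $1-\rho$, where $\rho:=1-p^J/2$. Assume that it occurs.

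\smallskip\noindent\textbf{Step 2: The proposal is near $x^*$.}
For $j\le h$ we have $|a_j-\Delta(x)|\le2t+\Delta(z_j)\le3t$. Thus $a_j(z_j-x)$ is within $s+3td\le4td$ of $\Delta(x)(x^*-x)$. For $j>h$ it has norm at most $s\le td$. By \eqref{eq:proposal},
\[
\Big\|x^+-x-\frac{h\lambda}{J}(x^*-x)\Big\|\le\frac{4td\,\alpha_{\max}}{\sigma^2}.
\]
Also $0\le1-h\lambda/J\le\lambda/J\le t\alpha_{\max}/\sigma^2$. It follows that $\|x^+-x^*\|\le5td\,\alpha_{\max}/\sigma^2\le r$. Hence $x^+\in D$ and $\Delta(x^+)\le\eta/4$.

\smallskip\noindent\textbf{Step 3: The proposal is accepted.}
The estimated decrease in \eqref{eq:armijo} is at least $\eta/2-\eta/4-2t\ge\eta/8$. By \eqref{eq:H1}, the required decrease is at most
\[
\alpha\theta\|g\|^2=\frac{\theta\|x^+-x\|^2}{\alpha}\le\frac{2\theta d^2}{\alpha_0}\le\frac\eta8 .
\]
So $x^+$ is the next iterate. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

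Let $e_k$ and $e_k^+$ be the absolute errors of the two estimates in \eqref{eq:armijo}. Whether step $k$ is accepted or not, $\Delta(x_{k+1})\le\Delta(x_k)+2\varepsilon_W+e_k+e_k^+$. Therefore
\[
\Delta(x_K)-\min_{k\le K}\Delta(x_k)\le R:=\sum_{k<K}\big(2\varepsilon_W+e_k+e_k^+\big).
\]
By \eqref{eq:err}, $\E R\le4K\varepsilon_W=2K/\sqrt N$. Markov's inequality gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

For $k<T$ we always have $\alpha_k\ge\gamma^k\alpha_0\ge\alpha_0/2$. Applying Lemma~\ref{lem:jump} to each of the first $\min\{K,T\}$ steps gives
\begin{equation}\label{eq:hit}
\Prob\Big(\min_{k\le K}\Delta(x_k)\ge\frac\eta2\Big)\le\rho^{\min\{K,T\}}.
\end{equation}
If $\Delta(x_K)\ge\eta$, then this event or the event of Lemma~\ref{lem:loss} occurs. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $w:=2\rho^K$. The claim is trivial if $w\ge1$, so let $w<1$. By Theorem~\ref{thm:single} and \eqref{eq:H3}, a trial fails with probability
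\[
f\le\rho^K+\tfrac16+\tfrac16\le w+\tfrac13(1-w).
\]
Convexity of $z\mapsto z^M$ gives $f^M\le w+3^{-M}(1-w)$. The trials are independent and $q\le1$, so at least one succeeds with probability
\[
1-f^M\ge(1-3^{-M})(1-w)\ge(1-e^{-qM})(1-2\rho^K).
\]
In that case $|V^*-l|<\epsilon_0+\epsilon d$ by \eqref{eq:cert}. \qed

\subsection{Proof of Corollary~\ref{cor:variants}}

In part~1, a trial certifies a value above $V^*-\epsilon_0-\eta$ unless the event in \eqref{eq:hit} occurs. So $f\le\rho^K+1/6$, and the preceding proof applies.

In part~2, $q_1:=\Prob(\Delta(x_0)<\eta/2)$ is positive by continuity at the interior point $x^*$. By Lemma~\ref{lem:loss}, a trial succeeds with probability at least $q_1/2$. Shrink $U$ to a ball about $x^*$ with $0<q\le q_1/2$. All trials then fail with probability at most $(1-q)^M\le e^{-qM}$. \qed

\begin{remark}
Although \eqref{eq:target} does not require it, a single trial can be made to fail with exponentially small probability. Hoeffding's lemma~\cite{hoeffding} states that $\E\exp(\xi(X-\E X))\le\exp(\xi^2/8)$ for $X\in[0,1]$ and real $\xi$. Hence $\exp(4\sqrt N e_k)$ and $\exp(4\sqrt N e_k^+)$ each have mean at most $2e^2$, given all earlier draws. By Markov's inequality,
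\[
\Prob\big(R\ge3K/\sqrt N\big)\le(2e^2)^{2K}e^{-8K}=(4e^{-4})^K .
\]
If $\gamma^K\ge1/2$ holds in addition to \eqref{eq:H1}--\eqref{eq:H3}, then $f\le\rho^K+(4e^{-4})^K$.
\end{remark}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We use three textbook facts \cite[Ch.~4]{durrett}.
\begin{itemize}
\item A nonnegative supermartingale satisfies $\Prob(\sup_kZ_k\ge a)\le\E Z_0/a$ for $a>0$.
\item A submartingale that is bounded above converges almost surely to a finite limit.
\item For a filtration $(\mathcal F_k)$ and $E\in\sigma(\bigcup_k\mathcal F_k)$, we have $\Prob(E\mid\mathcal F_k)\to\mathbf 1_E$ almost surely (L\'evy's zero-one law).
\end{itemize}

Let $F$ be the standard normal distribution function. Then $W(x)=F(x^3-3x)$, the number $L:=\sup_\R|W''|$ is finite, and $W(x^*)=F(-2)<0.03$. Put
\[
A:=[-\tfrac32,-\tfrac54],\quad G:=(0,\tfrac74),\quad \mu:=\min_AW'\in(0,1),\quad c_0:=\frac{\mu}{64\max\{L,1\}}.
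\]
On $D\setminus G$ we have $W\ge1/2$. So $|V^*-l|<0.4$ requires some trial to end in $G$. The pairs $(x_k,\alpha_k)$ form a time-homogeneous Markov chain, with natural filtration $(\mathcal F_k)$. Define
\[
b:=\frac{\mu\gamma^2}{16},\qquad c:=\frac{b\gamma}{1-\gamma^2},\qquad \Psi_k:=x_k+\tfrac32+c\alpha_k\ge0 .
\]

\noindent\textbf{Step 1: From any state with $\Psi\le1/8$, the iterates stay in $A$ forever with probability at least $1/2$.}
Let $x\in A$, and let $g^{(j)}$ be the $j$th summand in \eqref{eq:grad}. Taylor's theorem, \eqref{eq:err} and \eqref{eq:accurate} give
\[
\E\big|g^{(j)}-W'(x)u_j^2\big|\le\frac{L\sigma}2\E|u_j|^3+\frac{2\varepsilon_W}{\sigma}\E|u_j|\le L\sigma+\frac1{\sigma\sqrt N}\le\frac{b\gamma}4 .
\]
By convexity of $(\cdot)_+$,
\[
\E(b-g)_+\le\E(b-\mu u_1^2)_++\frac{b\gamma}4\le b\,\Prob\Big(|u_1|<\frac\gamma4\Big)+\frac{b\gamma}4\le\frac{b\gamma}2\le c(1-\gamma).
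\]
A rejection changes $\Psi$ by $-\alpha c(1-\gamma)$. An acceptance changes it by at most
\[
-\alpha g+\alpha c(\gamma^{-1}-1)=\alpha\big(b-g-c(1-\gamma)\big).
\]
In both cases the change is at most $\alpha\big((b-g)_+-c(1-\gamma)\big)$, whose mean is not positive. So $\Psi_k$, stopped when $x_k$ leaves $A$, is a nonnegative supermartingale. Leaving $A$ requires $\Psi_k>1/4$, which has probability at most $1/2$.

This proves part~2. Indeed, $\alpha_0\le1-\gamma$ gives $c\alpha_0\le b\le1/16$. Hence $\Psi_0\le1/8$ with probability at least $3/4$, and the trial stays in $A$ with probability at least $3/8$.

\smallskip\noindent\textbf{Step 2: For each $a>0$, the probability of reaching $\{\Psi\le1/8\}$ is bounded away from zero over all states with $\alpha\ge a$.}
Fix $v>0$, and require all directions in a step to lie in $[\sigma v/(2\alpha),\sigma v/\alpha]$. Every evaluation point then lies in a bounded interval that does not depend on the state. Choose $H$ with $|x^3-3x|<H$ on this interval. Require also that all samples in $\cS'$ and $\cS_k$ are below $-H$, and all samples in $\cS$ and $\cS_k^+$ are above $H$. Call this event a \emph{$v$-move}. Its probability is bounded away from zero over $x\in D$ and $\alpha\in[a,\alpha_{\max}]$. In a $v$-move, $x-x^+\in[v/2,v]$ and the estimated decrease in \eqref{eq:armijo} equals $1$.

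First take $v=\min\{\sqrt a,1/16\}$. While $x>-23/16$, a $v$-move is accepted, since $x^+\in D$ and $\alpha\theta g^2\le v^2/a\le1$. It also preserves $\alpha\ge a$. So at most $\lceil7/v\rceil$ such moves lead to $x\le-23/16$. From there, every $2$-move proposes a point outside $D$ and is rejected. A bounded number of these, each made with $\alpha>1/(16c)$, lead to $c\alpha\le1/16$. Then $\Psi\le1/8$.

\smallskip\noindent\textbf{Step 3: There is $a>0$ such that, from any state with $x\in G$, the chain reaches $\{\alpha\ge a\}$ with probability at least $1/2$.}
Let $I:=[-\frac18,\frac{15}8]$. For independent binomial variables, $\Prob(\mathrm{Bin}(N,w')\le\mathrm{Bin}(N,w))$ is continuous in $(w,w')\in[0,1]^2$. It exceeds $1/2$ when $w=w'$, by symmetry and the possibility of a tie. By compactness, there is $\delta\in(0,1/8)$ such that
\[
\Prob\big(\tW(x',\cS_k^+)\le\tW(x,\cS_k)\big)\ge\tfrac12+\delta\qquad(x\in I,\ |x'-x|\le\delta).
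\]
At every state $\E|g|\le1/\sigma$, so $|g|\le1/(\sigma\delta)$ with probability at least $1-\delta$. Put
\[
\beta:=\frac{\gamma+\gamma^{-1}}2-1>0,\qquad
a:=\min\Big\{\sigma\delta^2,\ 2\varepsilon_W\sigma^2\delta^2,\ \gamma\alpha_{\max},\ \frac{\beta\gamma\sigma}{16}\Big\}.
\]
If $x\in I$, $\alpha<a$ and $|g|\le1/(\sigma\delta)$, then $|x^+-x|\le\delta$, $x^+\in D$ and $\alpha\theta g^2\le2\varepsilon_W$. So at a state with $x\in I$ and $\alpha<a$, the step size is multiplied by $\gamma^{-1}$ with probability at least $(1-\delta)(\frac12+\delta)\ge\frac12$, and by $\gamma$ otherwise.

Start from $x_0\in G$ and $\alpha_0<a$. Let $\tau$ be the first $k$ with $\alpha_k\ge a$ or $x_k\notin I$. The process $\log\alpha_{\min\{k,\tau\}}$ is a submartingale bounded above by $\log(a/\gamma)$, so it converges. Its increments before $\tau$ have absolute value $\log(1/\gamma)$, so $\tau<\infty$ almost surely. On $\{k<\tau\}$ we also have $\E[\alpha_{k+1}-\alpha_k\mid\mathcal F_k]\ge\beta\alpha_k$. Summing gives $\beta\,\E\sum_{k<\tau}\alpha_k\le a/\gamma$. Hence
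\[
\E|x_\tau-x_0|\le\frac1\sigma\,\E\sum_{k<\tau}\alpha_k\le\frac a{\beta\gamma\sigma}\le\frac1{16}.
\]
Leaving $I$ requires a displacement of more than $1/8$. So $x_\tau\notin I$ has probability at most $1/2$, and otherwise $\alpha_\tau\ge a$.

\smallskip\noindent\textbf{Step 4: Conclusion.}
Let $E$ be the event that $x_k\in G$ for only finitely many $k$. Apply Steps 3, 2 and 1 in turn, using the strong Markov property. This gives $\kappa>0$ such that $\Prob(E\mid\mathcal F_k)\ge\kappa$ whenever $x_k\in G$. Outside $E$ this happens infinitely often, while L\'evy's law forces $\Prob(E\mid\mathcal F_k)\to0$ almost surely there. Hence $\Prob(E)=1$, and $\Prob(x_K\in G)\to0$. The probability in part~1 is at most $M\,\Prob(x_K\in G)$, so it tends to zero. \qed

\end{document}
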